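# Constant Regret with Logarithmic Backlog under Adversarial Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In network control and online resource allocation, a controller observes the current cost function and $k$ signed constraint functions, and then acts. Its violations accumulate in queues. For arbitrary inputs, the drift-plus-penalty method gives a linear trade-off: backlog of order $V$ for regret of order $T/V$ over $T$ rounds. We show that against any class of $N$ reference policies the optimal trade-off is exponential. For every $\varepsilon>0$, a deterministic policy has total cost at most $\varepsilon$ above that of every reference policy with backlog at most $P$, while its own backlog is
$$O\big(P\sqrt{\log N}\,\log(kT/\varepsilon)\big).$$
Neither Slater's condition nor a statistical assumption is needed. A lower bound with one constraint matches the joint dependence on $P$, $N$, $T$ and $\varepsilon$. We also give a policy that competes with all backlog levels at once, and we determine the optimal competitive ratio, which is independent of $T$, when there are no costs. All the main upper bounds come from a Lyapunov function that is centered at the queues of a mixture of reference policies and is concave in that mixture.

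## 1 Introduction

Constrained online convex optimization (COCO) asks a learner to keep its cumulative cost low while respecting constraints that an adversary changes on every round. Sinha and Vaze (2024) obtained $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ violation against a fixed action that is feasible on every round. In a queueing system, however, a good policy lets work accumulate and clears it later. Sinha and Vaze therefore also considered a benchmark whose signed violation over every interval is at most $P$. For this benchmark they proved a violation bound of $O(P^{1/3}T^{2/3}+\sqrt T)$, in the absence of costs.

We study this benchmark with costs, for general policies, and with the order of play used in network control. On round $t$, the adversary reveals an action set $\mathcal X_t$, a cost function $f_t$, and constraint functions $g_t=(g_{t,1},\dots,g_{t,k})$. Each of $N\ge2$ reference policies recommends an action $u_t(j)\in\mathcal X_t$. **After seeing these**, the controller chooses $x_t\in\mathcal X_t$. It knows nothing about later rounds. Its regret against policy $j$ is
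$$\mathrm{Regret}_t(j)=\sum_{s=1}^t\big(f_s(x_s)-f_s(u_s(j))\big),\tag{1}$$
and its cumulative constraint violation (CCV) is
$$\mathrm{CCV}_t=\max_{i\in[k]}\ \max_{I\subseteq[1,t]}\ \sum_{s\in I}g_{s,i}(x_s),\tag{2}$$
where $I$ ranges over intervals, including the empty one. This is the peak length of the queues fed by the $g_{s,i}(x_s)$, so we also call it the *backlog*. We write $B_t(j)$ for the same quantity evaluated on the recommendations of policy $j$.

The model covers power control with packet buffers, the operation of batteries and inventories, and budget pacing. The reference policies may be schedulers with different tunings, learned controllers, or planners using different forecasts, each run on its own simulated queues.

The difficulty is that changing policies leaves a residue. A controller may follow one policy while that policy's queue fills, and switch to another just before the queue drains. It then keeps up to $P$ units of backlog, which it may never be able to clear. Frequent switching accumulates these residues, and rare switching causes regret.

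### 1.1 Related Work

**Constrained OCO.** Mannor, Tsitsiklis and Yu (2009) showed that no learner can compete with actions that are feasible only on average over the whole horizon. Liakopoulos et al. (2019) obtained a polynomial trade-off for actions that are feasible over windows of length $S$. With perfect predictions, constant regret and logarithmic violation have been obtained for more restrictive notions of feasibility. See Abdullah et al. (2026), who name the enlargement of the benchmark class as an open direction.

**Network control: (A) Stochastic inputs.** Cost–backlog trade-offs better than linear are known for stochastic models (Berry and Gallager, 2002). They include a logarithmic trade-off for flow control (Neely, 2006).

**(B) Adversarial inputs.** The closest results are those of Neely (2010) and Liang and Modiano (2018). Neely shows that drift-plus-penalty achieves the linear trade-off against an offline policy that is feasible on each frame of $S$ rounds. Liang and Modiano also consider an offline policy with bounded peak backlog. They analyze drift-plus-penalty and a tracking algorithm designed for a finite set of network events. These offline benchmarks are stronger than a finite policy class. As Section 2.4 shows, they cannot be matched with logarithmic backlog on general inputs.

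**Non-negative constraints.** When resources are only consumed, exponential penalties lose only logarithmic factors (Awerbuch, Azar and Plotkin, 1993; Buchbinder and Naor, 2009; Sarkar, Mukhopadhyay and Sinha, 2025). These arguments use the fact that prices never fall, which fails when queues can drain.

**Combining online algorithms.** Azar, Broder and Manasse (1993) and Blum and Burch (2000) combine algorithms by limiting the switching between them. Charging $P$ units of backlog for each switch of an exponential-weights rule again gives a linear trade-off.

| Reference | Sees round first | Benchmark | Regret | Violation |
|---|---|---|---|---|
| Sinha and Vaze (2024) | No | Fixed action, always feasible | $O(\sqrt T)$ | $O(\sqrt T\log T)$ |
| Sinha and Vaze (2024) | No | Fixed action, backlog $P$ | No costs | $O(P^{1/3}T^{2/3}+\sqrt T)$ |
| Liakopoulos et al. (2019) | No | Fixed action, windows $S$ | $O(ST/V+\sqrt T)$ | $O(\sqrt{VT})$ |
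| Neely (2010) | Yes | Offline, frames $S$, with slack | $O(ST/V)$ | $O(V)$ |
| **This paper** | Yes | $N$ policies, backlog $P$ | $\varepsilon$ | $\Theta(P\sqrt{\log N}\log(T/\varepsilon))$ |
| **This paper** | Yes | $N$ policies, backlog $P$ | No costs | $\Theta(P\sqrt{\log N\log\min(k,N)})$ |

*Table 1. Here $V$ is a tuning parameter. The dependence on $k$ is shown only in the last row. The ranges in which the lower bounds hold are given in Theorems 3 and 5.*

### 1.2 Our Contributions

1. We give a policy with regret $\varepsilon$ and backlog $O(P\sqrt{\log N}\log(kT/\varepsilon))$ (Theorem 1), and we prove a matching lower bound (Theorem 3). Regret thus falls exponentially as storage is added.
2. We give a policy that needs no value of $P$ and competes with each reference policy according to that policy's own backlog. Given a recovery action, it meets the long-term constraints exactly (Theorem 2).
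3. We show that seeing the current constraint is essential. Without it, the product of regret and backlog is $\Omega(PT)$ for backlogs between $P$ and order $\sqrt T$ (Theorem 4).
4. Without costs, we determine the optimal competitive ratio up to a constant factor for all $N\geq 2$ and $k\ge4$ (Theorem 5).
5. We extend the main result to discrete actions and to Markov inputs with unknown statistics (Section 4).

## 2 The Constrained Control Problem

### 2.1 Assumptions

**Assumption 1 (Convexity).** The sets $\mathcal X_t$ and the functions $f_t$ and $g_{t,i}$ are convex.

**Assumption 2 (Bounded costs).** $|f_t|\le1$ for all $t$.

**Assumption 3 (Bounded backlog).** For a known $P>0$, some reference policy has $B_T(j)\le P$.

**Remarks.** The functions and the recommendations may depend on the controller's past actions. Assumption 2 enters Theorem 1 only inside a logarithm. We remove Assumption 3 in Section 2.3.4, and Assumption 1 in Section 4.

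### 2.2 Online Policy

Like drift-plus-penalty, our policy minimizes the current cost plus the next value of a Lyapunov function. The usual Lyapunov function measures the distance of the queues from zero. Ours measures their distance from the queues of a mixture of reference policies, subtracts the cost of that mixture, and takes the worst mixture.

Three ingredients come from earlier work. The use of an exponential potential to absorb negative regret is due to Sinha and Vaze (2024). The minimax exchange in Lemma 1 is in the tradition of Blackwell (1956). Definition 1 is akin to the zigzag concavity of Burkholder functions, used in online learning by Foster, Rakhlin and Sridharan (2017).

### 2.3 Design and Analysis of the Algorithm

#### 2.3.1 Defining the Lyapunov Function

Each reference policy has a cumulative cost and a queue vector in $\mathbb R^k$, both initially zero:
$$F_t(j)=F_{t-1}(j)+f_t(u_t(j)),\qquad Q_t(j)=\big(Q_{t-1}(j)+g_t(u_t(j))\big)^+.$$
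Unrolling the recursion gives $B_t(j)=\max_{s\le t}\|Q_s(j)\|_\infty$. Let $Q_t$ be the $k\times N$ matrix with columns $Q_t(j)$.

Give policy $j$ a limit $P_j$. We take $P_j=P$ except in Theorem 2. Policy $j$ *survives* round $t$ if $B_t(j)\le P_j$. Let $\Delta$ be the probability simplex on $[N]$, with vertices $e_j$. Let $\Delta_t$ be the face spanned by the survivors, so that $\Delta_t\subseteq\Delta_{t-1}$ and $\Delta_0=\Delta$.

**Definition 1.** A continuous function $\Phi:\mathbb R^k\times\Delta\to\mathbb R$ is a *balanced potential* if:

1. $y\mapsto\Phi(y,w)$ is convex for every $w$.
2. $w\mapsto\Phi(y-Aw,w)$ is concave for every $y$ and every matrix $A$ whose $j$th column lies in $[0,P_j]^k$ for all $j$.

Given a balanced potential, define
$$\Lambda_t(y)=\max_{w\in\Delta_t}\Big\{\Phi(y-Q_tw,\,w)-\langle F_t,w\rangle\Big\}.\tag{3}$$

> **Algorithm 1.** Set $Y_0=0$. On each round $t$ with $\Delta_t\ne\emptyset$:
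>
> 1. Observe the round and compute $F_t$ and $Q_t$.
> 2. Choose $v_t\in\Delta_t$ minimizing $\ \langle F_t-F_{t-1},v\rangle+\Lambda_t\big(Y_{t-1}+(Q_t-Q_{t-1})v\big)$.
> 3. Play $x_t=\sum_jv_{t,j}u_t(j)$ and set $Y_t=Y_{t-1}+(Q_t-Q_{t-1})v_t$.

Step 2 is a convex program in $N$ variables. It uses only the function values at the recommended actions.

We have $g_t(u_t(j))\le Q_t(j)-Q_{t-1}(j)$ coordinatewise. Jensen's inequality therefore gives
$$f_t(x_t)\le\langle F_t-F_{t-1},v_t\rangle,\qquad g_t(x_t)\le Y_t-Y_{t-1}.\tag{4}$$
This is the only use of Assumption 1.

By (4), the violation over an interval $(s,s']$ is at most $Y_{s'}-Y_s$. If $j$ survives round $t$, then $Q_s(j)\in[0,P_j]^k$ for all $s\le t$. Hence
$$\mathrm{CCV}_t\le P_j+2\max_{s\le t}\|Y_s-Q_s(j)\|_\infty.\tag{5}$$

#### 2.3.2 The Regret Decomposition Inequality

**Lemma 1.** If $\Phi$ is balanced and $j$ survives round $t$, then Algorithm 1 satisfies
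$$\mathrm{Regret}_t(j)+\Phi\big(Y_t-Q_t(j),e_j\big)\le\max_{w\in\Delta}\Phi(0,w).\tag{6}$$

*Proof.* For $v,w\in\Delta_t$, let
$$\Gamma(v,w)=\langle F_t-F_{t-1},v\rangle-\langle F_t,w\rangle+\Phi\big(Y_{t-1}+(Q_t-Q_{t-1})v-Q_tw,\ w\big).$$
Only the columns of survivors matter here. By Definition 1, $\Gamma$ is convex in $v$ and concave in $w$. On the diagonal, the data of round $t$ cancel:
$$\Gamma(w,w)=\Phi(Y_{t-1}-Q_{t-1}w,w)-\langle F_{t-1},w\rangle\le\Lambda_{t-1}(Y_{t-1}).$$
The inequality uses $\Delta_t\subseteq\Delta_{t-1}$. The minimax theorem for continuous convex–concave functions on compact convex sets now gives
$$\langle F_t-F_{t-1},v_t\rangle+\Lambda_t(Y_t)=\min_v\max_w\Gamma=\max_w\min_v\Gamma\le\max_w\Gamma(w,w)\le\Lambda_{t-1}(Y_{t-1}).$$
Summing over rounds and using (4), we get
$$\sum_{s\le t}f_s(x_s)+\Lambda_t(Y_t)\le\Lambda_0(0)=\max_{w\in\Delta}\Phi(0,w).$$
Taking $w=e_j$ in (3) proves (6). ∎

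The drift has no per-round error term, so the right side of (6) does not grow with $t$.

#### 2.3.3 A Known Backlog Limit

**An exponential potential.** We need a balanced potential that grows exponentially in $y$. An exponential of $y-Aw$ is convex in $w$, but multiplying it by the square root of a shifted entropy makes it concave. Let $H(w)=\sum_jw_j\ln(1/w_j)$ and set
$$h(w)=\frac12+\frac{H(w)}{2\ln N},\qquad\theta=\frac1{P\sqrt{2\ln N}},\qquad\Phi(y,w)=\frac\varepsilon k\sqrt{h(w)}\sum_{i=1}^k\cosh(\theta y_i).\tag{7}$$
Note that $1/2\le h\le1$.

**Lemma 2.** The potential (7) is balanced.

*Proof.* Convexity in $y$ is clear. For concavity, fix $w$ in the relative interior of $\Delta$ and a direction $\xi$ with $\sum_j\xi_j=0$. Primes denote derivatives along $\xi$. Put $\chi^2=\sum_j\xi_j^2/w_j$.

Cauchy–Schwarz gives $\|\xi\|_1\le\chi$. Subtracting $P/2$ from every entry of $A$ does not change $A\xi$. Therefore
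$$H''=-\chi^2,\qquad\|A\xi\|_\infty\le P\chi/2.\tag{8}$$

The function $\Phi(y-Aw,w)$ is a positive combination of functions $\psi=e^{a}\sqrt h$ with $a(w)=\pm\theta(Aw)_i$. For each of them,
$$\frac{\psi''}{\psi}=\Big(a'+\frac{h'}{2h}\Big)^2+\frac{h''}{2h}-\frac{(h')^2}{2h^2}=2(a')^2-\Big(a'-\frac{h'}{2h}\Big)^2+\frac{h''}{2h}.$$
By (8) and $h\le 1$,
$$2(a')^2\le\frac{\chi^2}{4\ln N},\qquad\frac{h''}{2h}\le-\frac{\chi^2}{4\ln N}.$$
Hence $\psi''\le0$. Concavity extends to the boundary of $\Delta$ by continuity. ∎

**Bounding the regret.** We have $\Phi(0,w)\le\varepsilon$ and $\Phi(y,e_j)\ge\frac{\varepsilon}{3k}e^{\theta\|y\|_\infty}$. So (6) gives
$$\mathrm{Regret}_t(j)+\frac\varepsilon{3k}\exp\big(\theta\|Y_t-Q_t(j)\|_\infty\big)\le\varepsilon.\tag{9}$$
In particular, $\mathrm{Regret}_t(j)\le\varepsilon$.

**Bounding the CCV.** Assumption 2 gives $\mathrm{Regret}_t(j)\ge-2t$. By (9),
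$$\|Y_t-Q_t(j)\|_\infty\le\theta^{-1}\ln\big(3k(1+2t/\varepsilon)\big).$$
Substituting this in (5) proves the main theorem.

**Theorem 1.** *Let $\varepsilon>0$. Under Assumptions 1–3, Algorithm 1 with the potential (7) satisfies, for every $t\le T$,*
$$\mathrm{Regret}_t(j)\le\varepsilon\quad\text{for all }j\text{ with }B_t(j)\le P,$$
$$\mathrm{CCV}_t\le P+2P\sqrt{2\ln N}\,\ln\!\big(3k(1+2t/\varepsilon)\big).$$

**Remarks.** The policy does not use $T$. Its guarantees hold on every input satisfying the assumptions, so buffers of the stated size never overflow. Solving step 2 only to accuracy $\varepsilon/T$ replaces the right side of (9) by $2\varepsilon$.

#### 2.3.4 All Backlog Levels at Once

If we put a price $\lambda$ on outstanding violation, no limit $P$ is needed. Let
$$D_t=\max_i\Big(\sum_{s\le t}g_{s,i}(x_s)\Big)^+.$$

**Theorem 2.** *Suppose that Assumption 1 holds, $|g_{t,i}|\le1$, and $T\ge2$ is known. There is a number $K=O\big(\sqrt{\log(2k)\,\log T\,\log(NT)}\big)$ with the following properties.*

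*(a) For every $\lambda>0$, a deterministic policy satisfies, for all $t\le T$ and all $j$,*
$$\mathrm{Regret}_t(j)+\lambda D_t\le\lambda K\max\{1,B_t(j)\}.$$

*(b) Suppose also that Assumption 2 holds, and that each $\mathcal X_t$ contains a known recovery action with $g_{t,i}\le-\rho$ for all $i$, where $\rho>0$ is known. Then a deterministic policy satisfies $D_T=0$ and, for all $j$,*
$$\mathrm{Regret}_T(j)\le\frac2\rho\big(K\max\{1,B_T(j)\}+2\big).$$

The proof is in Appendix A.1. Part (b) covers online allocation with a budget $\rho T$ for each resource. There $g_{t,i}$ is consumption minus $\rho$, and the recovery action rejects the request. The controller respects every budget, and its regret is polylogarithmic against any reference policy that paces its spending to within a polylogarithmic amount.

### 2.4 Lower Bounds

The factors $\sqrt{\log N}$ and $\log(T/\varepsilon)$ in Theorem 1 are both necessary, and they multiply.

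**Theorem 3.** *Let $m=\lfloor\log_2N\rfloor$ and $P,\varepsilon>0$. Let $L$ be a positive integer such that*
$$L(m+1)\big\lceil\max\{P,13^{L+1}\varepsilon\}\big\rceil\le T.$$
*Consider inputs with $k=1$, $\mathcal X_t=[-1,1]$, linear functions bounded by $1$, and $B_T(j)\le P$ for all $j$. Suppose that a possibly randomized policy has $\mathbb E\,\mathrm{Regret}_T(j)\le\varepsilon$ for all $j$ on every such input. Then on some such input,*
$$\mathbb E\,\mathrm{CCV}_T\ge\mathbb E\sum_{t=1}^Tg_t(x_t)\ge\frac{LP\sqrt m}{80}.$$

The proof is in Appendix A.2. Suppose, for example, that $T$ is large and that $P$, $\varepsilon$, $\ln N$ and $\ln(1/\varepsilon)$ are at most $T^{1/4}$. Then we may take $L=\lfloor\log_{13}(T^{1/3}/\varepsilon)\rfloor-1$. For $k\le\mathrm{poly}(T/\varepsilon)$, Theorems 1 and 3 show that the optimal backlog at regret $\varepsilon$ is
$$\Theta\big(P\sqrt{\log N}\,\log(T/\varepsilon)\big).$$

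At the other extreme, take $P\ge1$, $\varepsilon\le P/169$, $L=1$, and $m$ of order $T/P$. This shows that matching the best *offline* action sequence of backlog $P$ requires backlog $\Omega(\sqrt{PT})$.

The next theorem shows that Theorem 1 fails under the COCO order of play.

**Theorem 4.** *Let $P\ge1$ and $V\ge0$ satisfy $V+P\le\sqrt T/36$. Consider the inputs of Theorem 3, with the two fixed actions $\pm1$ as reference policies. Suppose that a possibly randomized policy chooses $x_t$ after seeing $f_t$ but before seeing $g_t$, and has $\mathbb E\,\mathrm{CCV}_T\le V$ on every such input. Then on some such input,*
$$\max_j\mathbb E\,\mathrm{Regret}_T(j)\ge\frac{PT}{144(V+P)}.$$

The proof is in Appendix A.3. For constant $P$ and a backlog allowance of a large enough multiple of $\log T$, seeing the current constraint thus reduces the regret from $\Omega(T/\log T)$ to $O(1)$.

## 3 The Online Constraint Satisfaction Problem (OCS)

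Following Sinha and Vaze, we call the case $f_t=0$ online constraint satisfaction. We keep our order of play. The benchmark is $P_T^\star=\min_jB_T(j)$, which the controller does not know in advance.

### 3.1 Designing an OCS Policy with a Soft-Max Potential

Suppose first that a bound $P\ge P_T^\star$ is known. There is no negative regret to absorb, so a potential of linear growth suffices:
$$\Phi(y,w)=\frac1\theta\ln\sum_{i=1}^k\big(e^{\theta y_i}+e^{-\theta y_i}\big)+\frac{\theta P^2}4H(w),\qquad\theta=\frac2P\sqrt{\frac{\ln(2k)}{\ln N}}.$$
Along a direction $y'$, the second derivative of the first term is $\theta$ times a variance, and is at most $\theta\|y'\|_\infty^2$. By (8), $\Phi$ is balanced.

Moreover, $\Phi(y,e_j)\ge\|y\|_\infty$ and $\Phi(0,w)\le P\sqrt{\ln N\ln(2k)}$. Inequalities (5) and (6) give
$$\mathrm{CCV}_T\le P\Big(1+2\sqrt{\ln N\ln(2k)}\Big).\tag{10}$$

### 3.2 Performance Bounds

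**Theorem 5.** *Under Assumption 1, a deterministic policy that knows neither $T$ nor $P_T^\star$ satisfies, for every $T$,*
$$\mathrm{CCV}_T\le4\min\Big\{1+2\sqrt{\ln N\ln(2k)},\ 1+\ln N\Big\}\,P_T^\star.$$
*Conversely, let $k\ge4$, $m=\lfloor\log_2N\rfloor$, $r=\min\{m,\lfloor\log_4k\rfloor\}$ and $T\ge2m$. For every possibly randomized policy there is an input with $P_T^\star\le2$ and $\mathbb E\,\mathrm{CCV}_T\ge\sqrt{mr}/2$.*

The optimal competitive ratio is therefore $\Theta\big(\sqrt{\log N\,\log\min(k,N)}\big)$ for all $k\ge4$. The proof is completed in Appendix A.4.

## 4 Applications

In this section, $T\ge2$ and $0<\varepsilon\le1$.

**Discrete actions.** A scheduler usually cannot play a mixture of actions. Sampling from $v_t$ would add errors of order $\sqrt T$. Online discrepancy minimization avoids this.

**Corollary 1.** *Keep Assumptions 2 and 3 and drop Assumption 1. Suppose that the input and the recommendations are fixed in advance, and that the vectors $(f_t(u_t(j)),g_t(u_t(j)))$ have Euclidean norm at most a known $G$. Given $T$ and $\delta\in(0,1)$, there is a randomized policy that plays one recommended action per round and, with probability at least $1-\delta$, meets both bounds of Theorem 1 up to an additive $O(G\log(kNT/\delta))$.*

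**Unknown statistics.** Suppose that $(\mathcal X_t,f_t,g_t)$ is a known function of the observed state of an exogenous Markov chain. The chain has $n$ states, a known initial state, and an unknown transition matrix. Let $\mathrm{OPT}(P)$ be the infimum of the expected total cost over deterministic causal controllers that know the matrix and keep the backlog at most $P$ almost surely. Assume that such a controller exists.

**Corollary 2.** *Under Assumptions 1 and 2, a policy that does not know the matrix has expected total cost at most $\mathrm{OPT}(P)+4\varepsilon$. Almost surely, its backlog is $O\big(Pn\sqrt{\log(nT/\varepsilon)}\,\log(kT/\varepsilon)\big)$.*

For fixed $n$, a polylogarithmic factor in storage thus replaces the cost of learning, without any mixing assumption. Both corollaries are proved in Appendix A.5.

**Advice.** An online algorithm that receives $b\geq 1$ bits of advice about the future is a class of $2^b$ policies. By Theorem 1, the advice can be removed at additive cost $\varepsilon$ by enlarging the storage by a factor $O(\sqrt b\log(kT/\varepsilon))$. By Theorem 3, the factor $\sqrt b$ is necessary.

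## 5 Conclusion

When the controller sees the current round, a logarithmic factor in backlog is necessary and sufficient to match the best policy of a fixed finite class up to a constant. Our policy solves a convex program over all $N$ reference policies, and an efficient version for exponentially large classes remains open. We also leave open the optimal dependence on very large $k$ in Theorem 1, and the optimal logarithmic factors in Theorem 2.

## A Appendix

### A.1 Proof of Theorem 2

Let $\bar p$ be the least power of two that is at least $T$. Replace each policy $j$ by copies $a=(j,p)$ with limits $p_a=p\in\{1,2,4,\dots,\bar p\}$. Since $B_T(j)\le T$, the copies with limit $\bar p$ always survive.

Put $s=s(w)=\sum_ap_aw_a\in[1,\bar p]$, and set
$$q=2+\ln k,\qquad\gamma=e\sqrt{\frac{q\ln(2N\bar p)}{1+\ln\bar p}},\qquad C=2e\sqrt{q(1+\ln\bar p)\ln(2N\bar p)}.$$
Run Algorithm 1 on the copies with the potential given by
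$$\frac{\Phi(y,w)}\lambda=\sqrt{\|y\|_q^2+\gamma^2s^2}+\gamma s\ln\frac{\bar p}s+\frac{e^2q}\gamma\sum_ap_aw_a\ln\frac1{w_a}-Cs.$$

**The potential is balanced.** It is convex in $y$. Differentiate along a direction $\xi$ at an interior point $w$, with $y'=-A\xi$. Put $Z=\sum_ap_a\xi_a^2/w_a$. Since $k^{1/q}\le e$, Cauchy–Schwarz gives
$$\|y'\|_q\le e\sum_ap_a|\xi_a|\le e\sqrt{sZ}.$$
Call the square-root term $\psi$, so that $\psi\ge\gamma s$. For $q\ge2$, the standard smoothness inequality $(\|y\|_q^2)''\le2(q-1)\|y'\|_q^2$ holds along every line. Hence
$$\psi''\le\frac{(\psi^2)''}{2\psi}\le\frac{q\|y'\|_q^2+\gamma^2(s')^2}{\gamma s}\le\frac{e^2q}\gamma Z+\frac{\gamma(s')^2}s.$$
The next two terms have second derivatives $-\gamma(s')^2/s$ and $-e^2qZ/\gamma$, and the last term is linear. The sum is therefore concave.

**Part (a).** By Jensen's inequality and $s\ge1$,
$$\sum_a\frac{p_aw_a}s\ln\frac1{w_a}\le\ln\frac{\sum_ap_a}s\le\ln(2N\bar p).$$
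It follows that
$$\frac{\Phi(0,w)}{\lambda s}\le\gamma(1+\ln\bar p)+\frac{e^2q}{\gamma}\ln(2N\bar p)-C=0.$$

Given $t$ and $j$, take the surviving copy $a=(j,p)$ with the least $p$. Then $p\le2\max\{1,B_t(j)\}$. By (4), $D_t\le\|Y_t\|_\infty$. Therefore
$$\Phi(Y_t-Q_t(j),e_a)\ge\lambda\big(\|Y_t-Q_t(j)\|_\infty-Cp\big)\ge\lambda\big(D_t-(C+1)p\big).$$
Lemma 1 gives (a) with $K=2(C+1)$.

**Part (b).** Take $\lambda=2/\rho$. Let $\tau\le T$ be the first $t\ge0$ with $D_t+2>\rho(T-t)$. Follow the policy of (a) through round $\tau$, and play the recovery action afterwards.

If $\tau=0$, clearly $D_T=0$. Otherwise, since $\rho\le1$,
$$D_\tau\le D_{\tau-1}+1\le\rho(T-\tau+1)-1\le\rho(T-\tau),$$
so again $D_T=0$. The last $T-\tau$ rounds add at most $2(T-\tau)\le\lambda(D_\tau+2)$ to the regret. Applying (a) at time $\tau$ completes the proof. ∎

### A.2 Proof of Theorem 3

All functions below are linear. We may therefore replace a randomized policy by the deterministic policy that plays its expected action given the input so far.

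The input consists of $L$ trading stages at geometrically increasing price scales. Increasing prices are a classical device in lower bounds for one-way trading (El-Yaniv et al., 2001). Here the price also fluctuates within each stage, and this produces the factor $\sqrt m$.

**Input.** Let $\ell=\lceil\max\{P,13^{L+1}\varepsilon\}\rceil$. A *block at price $p$* consists of $\ell$ rounds with
$$g_t(x)=Px/\ell,\qquad f_t(x)=-pPx/\ell.$$
We call the sum of $g_t$ *consumption* and the sum of $-f_t$ *revenue*.

Stage $s\in[L]$ uses the unit $\delta_s=16\cdot13^{s-1}\varepsilon/(Pm)$. It has blocks $b=0,1,\dots,n$, with prices
$$p_b=\delta_s(3\sqrt m+r_b),\qquad r_0=0,\qquad r_{b+1}=r_b\pm1.$$
The signs are chosen below, and $n$ is the first index with $n+r_n^2\ge m$. Thus $1\le n\le m$ and $|r_b|\le\sqrt m+1\le2\sqrt m$. In particular,
$$\sqrt m\,\delta_s\le p_b\le5\sqrt m\,\delta_s.\tag{11}$$
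The choice of $\ell$ ensures $|f_t|,|g_t|\le1$. The stages use at most $L(m+1)\ell\le T$ rounds. All later functions are zero.

**Reference policies.** There is one policy for each $u\in\{\pm1\}^m$, with duplicates to reach $N$. Policy $u$ plays a constant action in each block. It ends block $b<n$ with cumulative consumption $u_{b+1}P/2$, and it ends block $n$ with cumulative consumption $0$. This is an online rule, since the prices up to $p_b$ determine whether $b=n$. Its actions lie in $[-1,1]$, and its backlog is at most $P$.

**One stage.** For any action sequence, let $z_b$ be the consumption from the start of the stage through block $b$. Summation by parts shows that the revenue in the stage is
$$p_nz_n+\delta_sM_n,\qquad\text{where}\quad M_b=-\sum_{c<b}z_c(r_{c+1}-r_c).$$
Hence every reference policy earns at least $-nP\delta_s/2$, and one of them earns $nP\delta_s/2$.

Now let $z_b$ refer to the controller. The next price move changes $M_b+Pr_b^2/4$ by
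$$\pm(Pr_b/2-z_b)+P/4.$$
The adversary chooses the sign so that this change is at most $P/4$. Then $M_n\le P(n-r_n^2)/4$.

Write $p^{(s)}=p_n$ and $z^{(s)}=z_n$. Against the best policy of the stage, the controller's regret within the stage is at least
$$P\delta_s(n+r_n^2)/4-p^{(s)}z^{(s)}\ \ge\ Pm\delta_s/4-p^{(s)}z^{(s)}.$$
Against any reference policy, it is at least $-3Pm\delta_s/4-p^{(s)}z^{(s)}$.

**Summing the stages.** Let $W_s=\sum_{c\le s}p^{(c)}z^{(c)}$. The adversary could set all functions to zero after stage $s$, so the regret at that time is at most $\varepsilon$. Comparing with the best policy of stage $s$ gives
$$W_s\ge\frac{Pm\delta_s}4-\frac{3Pm}4\sum_{c<s}\delta_c-\varepsilon\ge\frac{Pm\delta_s}8.$$
Here we used $\sum_{c<s}\delta_c\le\delta_s/12$ and $\varepsilon\le Pm\delta_s/16$.

By (11), $p^{(s+1)}\ge2p^{(s)}$. A second summation by parts gives
$$\sum_{s=1}^Lz^{(s)}=\frac{W_L}{p^{(L)}}+\sum_{s<L}W_s\Big(\frac1{p^{(s)}}-\frac1{p^{(s+1)}}\Big)\ge\sum_{s=1}^L\frac{W_s}{2p^{(s)}}\ge\frac{LP\sqrt m}{80}.\qquad∎$$

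### A.3 Proof of Theorem 4

**Input.** Put $W=V+P$ and $s=12W/(P\sqrt T)$, so that $s\le Ps\le1/3$. Let $\alpha=2\arcsin s$. Take independent uniform signs $\sigma_t$, and let $\phi_t=\alpha(\sigma_1+\dots+\sigma_t)$, with $\phi_0=0$. Define
$$A_t=\frac P2\sin\phi_t,\qquad g_t(x)=(A_t-A_{t-1})x,\qquad f_t(x)=x\sin\phi_{t-1}.$$
Then $|g_t|\le Ps\le1$, and every fixed action has backlog at most $P$. The function $f_t$ reveals nothing about $\sigma_t$.

**A martingale identity.** Let $\lambda=1/(Ps^2)$ and $\kappa=\cot(\alpha/2)$. The addition formula for the sine gives
$$f_t(x)+\lambda g_t(x)=d_tx,\qquad\text{where}\quad d_t=\kappa\,\sigma_t\cos\phi_{t-1}.$$
Since $x_t$ is chosen before $\sigma_t$ is revealed, $\mathbb E[d_tx_t]=0$. Hence
$$\mathbb E\sum_tf_t(x_t)=-\lambda\,\mathbb E\sum_tg_t(x_t)\ge-\lambda V.$$
Let $M_t=d_1+\dots+d_t$. The better of the two reference policies has cost $-|M_T-\lambda A_T|$. Therefore
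$$\mathbb E\max_j\mathrm{Regret}_T(j)\ge\mathbb E|M_T|-\lambda W.\tag{12}$$

**Moments.** Since $s\le1/3$, we have $\cos2\alpha\ge0$. Thus
$$\mathbb E\cos^2\phi_t=\tfrac12\big(1+(\cos2\alpha)^t\big)\ge\tfrac12,$$
and so $\mathbb EM_T^2\ge\kappa^2T/2$. The increments are conditionally symmetric and bounded by $\kappa$, which gives
$$\mathbb EM_t^4\le\mathbb EM_{t-1}^4+6\kappa^4(t-1)+\kappa^4.$$
It follows that $\mathbb EM_T^4\le3\kappa^4T^2$. By Hölder's inequality and $\kappa=\sqrt{1-s^2}/s$,
$$\mathbb E|M_T|\ge\frac{(\mathbb EM_T^2)^{3/2}}{(\mathbb EM_T^4)^{1/2}}\ge\frac{\kappa\sqrt T}5\ge\frac{\sqrt T}{6s}.$$
The right side of (12) is therefore at least
$$\frac{\sqrt T}{6s}-\frac W{Ps^2}=\frac{PT}{144W}.$$
The better reference policy depends only on the signs, so some fixed sign sequence gives the claim. ∎

### A.4 Proof of Theorem 5

**A bound independent of $k$.** Given $P\ge P_T^\star$, play the uniform mixture of the survivors. The weight $v_{t,j}$ is non-decreasing for as long as $j$ survives. Let $\omega_j$ be its largest value.

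For an interval $I$ and $z>0$, the set $\{t\in I:v_{t,j}>z\}$ is an interval throughout which $j$ survives. Integrating over $z$ gives
$$\sum_{t\in I}v_{t,j}\,g_{t,i}(u_t(j))\le P\omega_j.$$
Order the policies by decreasing survival time. The $n$th has $\omega_j\le1/n$. Summing over $j$ and using convexity gives $\mathrm{CCV}_T\le P(1+\ln N)$.

**Unknown $P_T^\star$.** While $P_t^\star=0$, follow a policy with $B_t(j)=0$. This incurs no violation. Afterwards, work in phases. A phase starting on round $t$ resets the simulated queues, sets $P=2P_t^\star$, and runs whichever of the policy of (10) and the uniform policy has the better bound.

If no reference policy survives a round $t'$, start the next phase on that round, before acting. In this case $P_{t'}^\star>P$. The limits therefore at least double, and their sum is at most $4P_T^\star$. The violation over an interval is at most the sum of the bounds for the phases. This proves the upper bound.

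**Lower bound.** We use $r$ copies of the orthogonal-move strategy from planar balancing games (see Spencer, 1977). The functions will be affine, so it suffices to treat deterministic policies.

Maintain points $z_1,\dots,z_r\in\mathbb R^2$, initially zero. There is one constraint for each tuple $(a_1,\dots,a_r)$ with $a_i\in\{(\pm1,0),(0,\pm1)\}$. Its value on a round is the change in $\sum_i\langle a_i,z_i\rangle$. This uses $4^r\le k$ constraints, and the others are zero.

Each plane receives $n=\lfloor m/r\rfloor$ steps of two rounds, with action set $[-1,1]$. In a step for plane $i$, the adversary chooses a unit vector $v\perp z_i$. On the first round, action $x$ moves $z_i$ by $xv$. On the second, every action moves $z_i$ by $-\sigma v$, where $\sigma\in\{\pm1\}$ is chosen so that the controller's $x$ satisfies $|x-\sigma|\ge1$. After the last step, all functions are zero.

Each step increases the controller's $\|z_i\|_2^2$ by at least $1$. So some constraint has total violation
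$$\sum_i\|z_i\|_\infty\ge r\sqrt{n/2}\ge\sqrt{mr}/2.$$
Reference policy $u\in\{\pm1\}^m$ plays $u_b$ in step $b$. A policy that matches every $\sigma$ returns to the origin after each step, so its backlog is at most $2$. ∎

### A.5 Proofs of Corollaries 1 and 2

**Corollary 1.** We use the following theorem of Alweiss, Liu and Sawhney (2021). Given any fixed sequence of $n$ vectors in the Euclidean unit ball of $\mathbb R^D$, a randomized online algorithm assigns signs so that, with probability at least $1-\delta$, every signed prefix sum has $\ell_\infty$ norm $O(\log(Dn/\delta))$. We combine it with the halving argument of Lovász, Spencer and Vesztergombi (1986).

Compute the weights $v_t$ of Algorithm 1, which are determined by the input. Without convexity, the proof of Theorem 1 still bounds the $v_t$-weighted averages of the outcome vectors $(f_t(u_t(j)),g_t(u_t(j)))$.

Let $M$ be the least power of two that is at least $NT$. Round $v_t$ to a probability vector with entries in $\frac1M\mathbb Z$, with $\ell_1$ error at most $N/M$. This gives a list of $M$ outcome vectors for each round, and it changes every prefix sum by at most $G$.

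Now halve the list repeatedly until one entry remains, and play the corresponding action. To halve a list of $2n$ entries, pair them up. For each pair $(b,b')$, feed $(b-b')/(2G)$ to a signing algorithm, and keep $b$ or $b'$ according to the sign. Each list size has its own independent signing algorithm, which runs across all rounds. Its inputs depend only on the larger list sizes, so they are independent of its own randomness.

Passing from $2n$ entries to $n$ changes the list average by $G/n$ times the signed sum of that round. A union bound over the $\log_2M$ list sizes shows that, with probability at least $1-\delta$, every prefix sum changes by at most
$$\sum_{n=1,2,4,\dots}\frac Gn\,O\big(\log(kNT/\delta)\big)=O\big(G\log(kNT/\delta)\big).$$
An interval sum is the difference of two prefix sums. ∎

**Corollary 2.** Let $M=\lceil nT^2/\varepsilon\rceil$. Group the transition matrices $(\pi_{ab})$ by the integers $\lceil M\pi_{ab}\rceil$. There are at most $(M+1)^{n^2}$ groups.

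Two matrices in one group have the same zero entries, so they admit the same almost surely feasible controllers. Their rows differ by at most $n/(2M)$ in total variation, so their path laws differ by at most $Tn/(2M)$. Total costs lie in $[-T,T]$. The expected cost of any controller therefore differs by at most $nT^2/M\le\varepsilon$ between the two matrices.

For each group that admits a feasible controller, choose one matrix and a feasible controller that is $\varepsilon$-optimal for it. Use these controllers as the reference policies, duplicating one if needed to ensure $N\ge2$. The controller chosen for the true group has backlog at most $P$ almost surely, and its expected cost is at most $\mathrm{OPT}(P)+3\varepsilon$. Apply Theorem 1 with $\ln N\le n^2\ln(M+1)$. ∎
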